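# Beyond the Non-Adaptive Oracle: Optimal Error Exponents in Thresholding Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed budget thresholding bandits, a learner shares $T$ samples between $K$ distributions and must tell on which side of a threshold each mean lies. Ouhamma, Degenne, Gaillard and Perchet obtained a quarter of the error exponent of the non-adaptive oracle, and observed that adaptive methods beat that oracle in practice. We determine how far beyond it an algorithm can go when no single arm dominates the difficulty. Our benchmark is an adaptive oracle that knows the smallest gap, and whose exponent is up to four times larger. We show that fractions $\alpha\ge\beta\ge1/4$ of the non-adaptive and adaptive exponents can be approached simultaneously if and only if $\alpha+\beta-\sqrt{\alpha\beta}\le 3/4$. In particular, not knowing the smallest gap costs exactly a factor $4/3$ in budget. When many arms share the smallest gap, our algorithm also attains, instance by instance, the best exponent compatible with these two guarantees. With many equal gaps, this multiplies the earlier exponent by $16$ and meets the known lower bound.

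## 1 Introduction and related work

In a pure exploration bandit problem, a learner samples from several unknown distributions and is judged only on its final answer. In the thresholding problem [7, 11, 8], that answer is one sign per distribution, and every wrong sign has a cost. For sub-Gaussian distributions the expected cost can be made exponentially small in the budget $T$. Algorithms are therefore compared through the rate of this decay, which we call the exponent.

Let $\Delta_1\le\dots\le\Delta_K$ be the normalized distances from the means to the threshold, and let $H=\sum_k\Delta_k^{-2}$. The best fixed allocation, computed from the gaps, has exponent $1/H$. The main theorem of Ouhamma, Degenne, Gaillard and Perchet [8] analyses a family of index-based algorithms that do not know the gaps. For unit costs it yields
$$
\mathbb E[L_T]\le 2K\sqrt{eT}\,\exp\Big(-\frac{T}{4H}\Big), \tag{1}
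$$
and it gives the same exponent for general costs. Their lower bound only excludes exponents above $4/H$. Their experiments, on 50 and 100 arms, show adaptive algorithms well ahead of the non-adaptive oracle, and they leave the explanation open.

Which exponents between $1/(4H)$ and $4/H$ are attainable? The answer involves a second quantity,
$$
H^\star=\sum_{k=1}^K\frac1{(\Delta_k+\Delta_1)^2}\in[H/4,\,H].
$$
We will see that, with many arms, $1/H^\star$ is the optimal exponent of an adaptive algorithm that knows $\Delta_1$.

### 1.1 Contributions

**An algorithm that competes with the adaptive oracle.** We prove a finite-time bound for a new family of indices (Theorem 2) and show how to learn a good index from the data (Theorem 3). The resulting algorithm has two parameters $(\alpha,\beta)$. The table gives its exponent for three choices, up to a factor $1-\varepsilon$.

| | Every instance | No dominant arm | Smallest gap shared by many arms | Many arms, equal gaps |
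|---|---|---|---|---|
| Bound of [8] | $\frac1{4H}$ | $\frac1{4H}$ | $\frac1{4H}$ | $\frac1{4H}$ |
| $(1,\frac14)$ | $\frac1H$ | $\frac1H$ | $\frac{(1+\Delta_1/\Delta_K)^2}{H}$ | $\frac4H$ |
| $(\frac34,\frac34)$ | $\frac3{4H}$ | $\frac3{4H^\star}$ | $\ge\frac3{4H^\star}$ | $\frac4H$ |
| $(\frac14,\frac14)$ | $\frac1{4H}$ | $\frac1{4H^\star}$ | $\frac1{H^\star}$ | $\frac4H$ |

**The exact trade-off.** No algorithm combines the best entries of all rows. Theorem 1 shows that the condition $\alpha+\beta-\sqrt{\alpha\beta}\le3/4$ is necessary. It also shows that, given $(\alpha,\beta)$, our exponent on instances with a shared smallest gap is optimal in the many-arm limit.

### 1.2 Additional related work

**Thresholding with a known precision.** The sums $\sum_k(\Delta_k+y)^{-2}$ appear in the analysis of APT by Locatelli, Gutzeit and Carpentier [7], where $y$ is a precision supplied by the user. Tao et al. [11] point out that APT is sensitive to this choice. The bounds of both papers are tight only up to constants in the exponent. For a single distribution, the factor $4$ gained by sequential testing goes back to Wald [12], and stopping regions of the form $n(\hat\Delta+y)^2\ge C$ to Schwarz [9].

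**Complexity in fixed budget identification.** Komiyama, Tsuchiya and Honda [6] and Degenne [3] study the worst-case ratio between the exponent of an algorithm and a benchmark. We adopt that criterion. Our lower bound uses one-arm changes of measure as in [2, 3]. In best arm identification, even the non-adaptive oracle cannot be matched on all instances [3, 4].

## 2 Preliminaries

There are $K\ge2$ arms. Arm $k$ produces independent $\sigma$-sub-Gaussian samples with mean $\mu_k\ne\theta$. The learner knows $\sigma$, the threshold $\theta$ and the budget $T$. The gap of arm $k$ is $\Delta_k=|\mu_k-\theta|/\sqrt{2\sigma^2}$. In the analysis, arms are numbered so that $\Delta_1\le\dots\le\Delta_K$. The learner does not know this order.

After $t$ rounds, arm $k$ has been pulled $N_{k,t}$ times. Its empirical mean is $\hat\mu_{k,t}$ and its empirical gap is $\hat\Delta_{k,t}=|\hat\mu_{k,t}-\theta|/\sqrt{2\sigma^2}$.

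Let $E_k$ be the indicator of a wrong answer on arm $k$. The loss is $L_T=\sum_ka_kE_k$, with costs $a_k>0$ of sum $A$. The probability $P_T$ of making at least one error satisfies
$$
(\min_k a_k)\,P_T\le\mathbb E[L_T]\le A\,P_T .
$$
The *exponent* of an algorithm on an instance $\nu$ is $\mathcal E(\nu)=\liminf_T-\frac1T\log P_T$. Our algorithms do not use the costs, so the results also cover the sum-of-gaps loss $a_k=\Delta_k$ of [8].

For a vector $v$ of positive numbers and $y\ge0$, set
$$
H_y(v)=\sum_k(v_k+y)^{-2}.
$$
We write $H_y=H_y(\Delta)$, so that $H=H_0$ and $H^\star=H_{\Delta_1}$. An instance is *$R$-diffuse* if $\Delta_1^2H\ge R$. This means that no arm accounts for more than a fraction $1/R$ of $H$.

### 2.1 The benchmarks: an adaptive oracle and a hedged allocation

Suppose that an arm which appears to have gap $x$ receives a share $w(x)$ of the budget. A Gaussian arm with gap $y$, on the other side of the threshold, imitates it with probability about $e^{-Tw(x)(x+y)^2}$. An oracle that knows $\Delta_1$ should thus take $w(x)=1/(H^\star(x+\Delta_1)^2)$, for an exponent $1/H^\star$. Theorem 1(i) and Corollary 1 make this precise.

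A learner that does not know $\Delta_1$ must allow for one arm with a smaller gap $y$ hiding among the others. Given $\alpha,\beta>0$, a gap vector $v$ and $\Gamma\ge0$, define
$$
w_{v,\Gamma}(x)=\max\left\{\frac{\alpha}{H_0(v)\,x^2},\ \max_{0\le y\le v_{\min}}\frac{\beta}{H_y(v)\,(x+y)^2},\ \frac{\Gamma}{(x+v_{\min})^2}\right\}, \tag{2}
$$
and let $W(v,\Gamma)=\sum_kw_{v,\Gamma}(v_k)$ be the total share that this allocation requires. The first two terms secure fractions $\alpha$ and $\beta$ of the two oracle exponents if an arm is hidden. The third secures the exponent $\Gamma$ if none is. Taking the pointwise maximum of a family of probability vectors, as in the second term, is Shtarkov's idea from universal coding [10].

We call $(\alpha,\beta)$ *admissible* if
$$
\tfrac14\le\beta\le\alpha\le1\qquad\text{and}\qquad\alpha+\beta-\sqrt{\alpha\beta}\le\tfrac34 .
$$
The restriction $\beta\le\alpha$ loses nothing, since $\beta/H^\star\ge\beta/H$. Neither does $\beta\ge1/4$, since $(1,1/4)$ is admissible.

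**Lemma 1.** *If $(\alpha,\beta)$ is admissible, then $W(v,0)\le1$ for every $v$.*

The proof is in Appendix B. For admissible pairs we can therefore define
$$
\Gamma_{\alpha,\beta}(\Delta)=\max\{\Gamma\ge0:\ W(\Delta,\Gamma)\le1\}\ \in\ [\beta/H^\star,\ 1/H^\star].
$$

### 2.2 A good algorithm must hedge against a hidden arm

Let $\nu_\Delta$ be the Gaussian instance with variance $\sigma^2$, gaps $\Delta$ and all means above $\theta$. Let $\nu_\Delta^{k,y}$ be obtained from it by moving arm $k$ below $\theta$, with gap $y$. An algorithm can be perfect on a single instance by guessing its signs, so lower bounds concern the *local exponent*
$$
\mathcal E^{\rm loc}(\Delta)=\min\Big\{\mathcal E(\nu_\Delta),\ \min_k\mathcal E\big(\nu_\Delta^{k,\Delta_1}\big)\Big\}.
$$
All these instances have the same smallest gap, and each differs from $\nu_\Delta$ in at most one arm. We write $\Delta^{(n)}$ for the vector made of $n$ copies of $\Delta$.

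**Theorem 1.**

*(i) Every algorithm, even one that depends on $\Delta$, satisfies $\mathcal E^{\rm loc}(\Delta)\le1/H^\star$.*

*Now let $\alpha,\beta,R>0$. Suppose that an algorithm has exponent at least $\max\{\alpha/H,\beta/H^\star\}$ on every $R$-diffuse Gaussian instance, for every number of arms. Then:*

*(ii) For every $\Delta$, the number $\Gamma=\limsup_n n\,\mathcal E^{\rm loc}(\Delta^{(n)})$ satisfies $W(\Delta,\Gamma)\le1$.*

*(iii) If $1/4\le\beta\le\alpha$, the pair $(\alpha,\beta)$ is admissible. Hence $\Gamma\le\Gamma_{\alpha,\beta}(\Delta)$ in (ii).*

The proof is in Appendix A.

## 3 Algorithm and upper bound

We keep two ideas of [8]: pull the arm with the smallest index, and answer at the time when the smallest index was largest. Our indices depend on a function $\psi$.

**Assumption 1.** The function $\psi:\mathbb R_+\to\mathbb R_+$ is non-decreasing and 1-Lipschitz, with $\psi(0)=0$ and $\psi(x)>0$ for $x>0$.

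> **Algorithm 1** (inputs: $\psi$ and a budget $T$)
>
> 1. Pull each arm once.
> 2. For $t=K,\dots,T-1$, pull an arm minimizing
> $$I_{k,t}=\frac{N_{k,t}\,\psi(\hat\Delta_{k,t})^2}{1-N_{k,t}/T}.$$
> 3. Choose $t_{\max}\in\{K,\dots,T\}$ maximizing $\min_kI_{k,t}$. Return the signs of $\hat\mu_{k,t_{\max}}-\theta$.

The numerator steers the allocation towards shares proportional to $\psi(\hat\Delta_k)^{-2}$. The denominator matters only for arms that take a sizeable part of the budget. It is the Brownian bridge normalization familiar from the Anderson–Darling statistic [1].

### 3.1 Hedged adaptive thresholding

We estimate the gaps with a short run of APT [7], then choose $\psi$ to implement the allocation (2). Fix $\varepsilon\in(0,1/2]$ and set
$$
\eta=\varepsilon/50,\qquad r=\lceil1024/\eta^3\rceil,\qquad p=\lceil5r/\eta\rceil,\qquad R=\lceil2p/\eta\rceil .
$$
Thus $R=O(\varepsilon^{-5})$ depends on $\varepsilon$ only.

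> **Algorithm 2: HAT** (inputs: an admissible pair $(\alpha,\beta)$, $\varepsilon$ and $T$)
>
> If $K<p$, run Algorithm 1 with $\psi(x)=x$. Otherwise:
>
> 1. *Pilot.* Use $T_0=\lfloor\eta T\rfloor$ rounds as follows. Pull each arm once, then always pull an arm with the smallest index $N_{k,t}\hat\Delta_{k,t}^2$. An arm that has received $\lfloor T_0/(2r)\rfloor$ pulls has index $+\infty$. Let $x_1,\dots,x_K$ be the empirical gaps at a time in $\{K,\dots,T_0\}$ when the smallest index was largest.
> 2. *Estimate.* Let $z$ be the $p$-th smallest of the $x_k$, and set $v_k=\max\{x_k,z\}$. Let $\hat\Gamma$ be the largest $\Gamma$ such that $W(v,\Gamma)\le e^{20\eta}$.
> 3. *Main phase.* Discard the pilot samples. Run Algorithm 1 with budget $T-T_0$ and
> $$\psi(x)=\sqrt{\frac{\alpha}{H_0(v)\,w_{v,\hat\Gamma}(x)}},\qquad\psi(0)=0 .$$

On the event $z=0$, which the analysis counts as a failure, the algorithm answers arbitrarily.

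### 3.2 Loss upper bound

We first bound the loss for a fixed $\psi$.

**Theorem 2.** *Let $\psi$ satisfy Assumption 1 and let $T\ge3K$. Let $g\in(0,16]$ be such that $\sqrt g\,\psi(x)\le x+\Delta_1$ for all $x\ge0$. Set*
$$
H_\psi=\sum_k\frac1{\psi(\Delta_k)^2},\qquad
\mathcal H=\min\left\{H_\psi,\ \Big(\sqrt{H_\psi/g}+\frac2{\psi(\Delta_1)}\Big)^2\right\}.
$$
*Then Algorithm 1 satisfies*
$$
\frac{\mathbb E[L_T]}A\le P_T\le\exp\left(1-\Big(\sqrt{\frac{T-3K}{\mathcal H}}-5\sqrt{6\log T}\Big)_+^2\right).
$$

The proof, in Appendix C, has two parts.

1. We summarize the noise of all arms, at all times, in a single variable with a Gaussian tail.
2. We show deterministically that an error forces this variable to be large.

In [8], a wrong sign and a slowly growing index are treated as separate bad events. Here the deviations needed for the two are added together.

Taking $\psi(x)=\min\{x,(x+\Delta_1)/2\}$ and $g=4$ gives the adaptive oracle.

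**Corollary 1.** *If $\Delta_1$ is known, the exponent $(\sqrt{H^\star}+2/\Delta_1)^{-2}$ is attainable. Its ratio to $1/H^\star$ tends to $1$ as $\Delta_1^2H\to\infty$.*

Our main result requires no knowledge of the gaps.

**Theorem 3.** *Let $(\alpha,\beta)$ be admissible and $\varepsilon\in(0,1/2]$. On every sub-Gaussian instance, and for every $T\ge R\,(K+H\log T)$, HAT satisfies*
$$
\frac{\mathbb E[L_T]}A\le P_T\le\exp\big(-(1-\varepsilon)\,\Gamma\,T\big),
$$
*where one may take*

*(a) $\Gamma=\alpha/H$ in all cases;*

*(b) $\Gamma=\beta/H^\star$ if the instance is $R$-diffuse;*

*(c) $\Gamma=\Gamma_{\alpha,\beta}(\Delta)$ if the instance is $R$-diffuse and $\Delta_R\le(1+\varepsilon/50)\Delta_1$.*

The proof is in Appendix D. The bound (1) is smaller than the trivial bound $K$ only when $T>2H\log T$, so the two results concern budgets of the same order.

By Theorem 1(iii), parts (a) and (b) cover every attainable pair $(\alpha,\beta)$. By Theorem 1(ii), part (c) is optimal for every gap vector $\Delta$ as its arms are replicated. The end of Appendix D gives the precise statement.

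## 4 How far beyond the oracle? Three consequences

**Matching the non-adaptive oracle leaves room for a factor 4.** For $(\alpha,\beta)=(1,1/4)$, the first term of (2) dominates the second and already uses the whole budget. Hence
$$
\Gamma_{1,1/4}(\Delta)=\frac{(1+\Delta_1/\Delta_K)^2}{H}.
$$
When all gaps are equal, $\Gamma_{\alpha,\beta}(\Delta)=4/H$ for every admissible pair. With $K\ge R$ equal gaps, Theorem 3 therefore gives
$$
\mathbb E[L_T]\le A\exp\big(-(1-\varepsilon)\,4T/H\big).
$$
Theorem 1 of [8] states that any algorithm, even one that knows the gaps, has loss at least $\frac14\min_{\sum_k N_k=T}\sum_ka_ke^{-4N_k\Delta_k^2}$ on some Gaussian instance with those gaps. The constant $4$ in that lower bound is thus sharp. Equal gaps are also the setting in which [8] report their large empirical gain over the oracle.

**The price of not knowing the smallest gap is 4/3.** The pair $(\beta,\beta)$ is admissible exactly for $\beta\in[1/4,3/4]$. The best fraction of $1/H^\star$ that can be approached on all sufficiently diffuse instances is therefore $3/4$.

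A toy problem shows where this number comes from. Take $2j$ arms with gap $1$ and $jB^2$ arms with a large gap $B$.

- If the smallest gap is $1$, the adaptive oracle splits its budget between the two groups as $(1/3,2/3)$.
- If one arm has a much smaller gap, it splits its budget as $(2/3,1/3)$.

That one arm can imitate the others, so the learner has to prepare for both cases. This takes $2/3+2/3$ of the budget.

More generally, for $\alpha\in[3/4,1]$ the largest admissible $\beta$ is $\frac14\big(\sqrt\alpha+\sqrt{3(1-\alpha)}\big)^2$. Giving up $10\%$ against the non-adaptive oracle raises the guarantee against the adaptive one from $25\%$ to about $56\%$.

**A shared smallest gap removes the price.** For $(\alpha,\beta)=(1/4,1/4)$, we have $\Gamma_{\alpha,\beta}(\Delta)=1/H^\star$. Indeed, for $y\le\Delta_1\le x$ we have $H_y\ge H^\star$ and $x+\Delta_1\le2x$, so the third term of (2) dominates at $\Gamma=1/H^\star$. Up to a factor $1-\varepsilon$, HAT then matches the adaptive oracle on the instances of part (c), and keeps the exponent of [8] on all others.

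## Discussion

Some restriction on dominant arms is needed in order to approach $1/H^\star$. If $H$ is close to $\Delta_1^{-2}$, then $1/H^\star$ is close to $4\Delta_1^2$, whereas spending the whole budget on arm 1 only gives the exponent $\Delta_1^2$. The optimal trade-off for a small number of arms remains open. We have not optimized $R$, which is far too large for practical use.

Our results concern the error exponent. For budgets below the order of $H\log T$, it can be better to abandon the hardest arms. The bounds of [8] remain informative in that regime, and we do not improve them there.

## A Lower bounds

We use the following standard argument, in the form given in [3].

**Lemma 2.** *If $\mathcal E(\nu_\Delta)>0$, there is a probability vector $\pi$ such that $\mathcal E(\nu_\Delta^{k,y})\le\pi_k(\Delta_k+y)^2$ for all $k$ and all $y>0$.*

*Proof.* Choose a sequence of budgets along which $\mathbb E_{\nu_\Delta}[N_{k,T}]/T\to\pi_k$ for all $k$. Let $G$ be the event that all returned signs are positive. It is an error under $\nu'=\nu_\Delta^{k,y}$.

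The two instances differ only in arm $k$, where the Kullback–Leibler divergence is $(\Delta_k+y)^2$. With $\mathrm{kl}$ the binary relative entropy, the data processing inequality [5, Lemma 1] gives
$$
\mathbb E_{\nu_\Delta}[N_{k,T}](\Delta_k+y)^2\ge\mathrm{kl}\big(\mathbb P_{\nu_\Delta}(G),\mathbb P_{\nu'}(G)\big)\ge\mathbb P_{\nu_\Delta}(G)\log\frac1{\mathbb P_{\nu'}(G)}-\log2 .
$$
Divide by $T$ and use $\mathbb P_{\nu_\Delta}(G)\to1$. ∎

**Proof of Theorem 1(i).** If $\mathcal E(\nu_\Delta)=0$ there is nothing to prove. Otherwise Lemma 2 gives $\pi_k\ge\mathcal E^{\rm loc}(\Delta)/(\Delta_k+\Delta_1)^2$. Sum over $k$.

**Proof of (ii).** For large $n$, the vector $\Delta^{(n)}$ is $R$-diffuse, so Lemma 2 applies to it. Let $\Pi^{(n)}_k$ be the total mass that the lemma assigns to the $n$ copies of arm $k$. One of these copies has mass at most $\Pi_k^{(n)}/n$. Pass to a subsequence along which $n\,\mathcal E^{\rm loc}(\Delta^{(n)})\to\Gamma$ and $\Pi^{(n)}\to\Pi$.

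Fix $y\in(0,\Delta_1]$ and move that copy below the threshold, with gap $y$. The new instance has smallest gap $y$. Its values of $H$ and $H^\star$ are $nH+O(1)$ and $nH_y+O(1)$, and it is $R$-diffuse for large $n$. The hypothesis and Lemma 2 give, in the limit,
$$
\Pi_k(\Delta_k+y)^2\ge\max\{\alpha/H,\ \beta/H_y\}.
$$
This extends to $y=0$ by continuity. Lemma 2 with $y=\Delta_1$ also gives $\Pi_k(\Delta_k+\Delta_1)^2\ge\Gamma$. Hence $\Pi_k\ge w_{\Delta,\Gamma}(\Delta_k)$, and summing over $k$ proves (ii).

**Proof of (iii).** By (ii), $W(\Delta,0)\le1$ for every $\Delta$. Keeping only the first term of (2) gives $\alpha\le1$.

Take $j$ arms with gap $1$ and $j'B^2$ arms with integer gap $B$, and let $\lambda=j/(j+j')$. Then $H=j+j'$, and $H^\star\to j/4+j'$ as $B\to\infty$. Keep the first term of (2) for the first group, and the second term with $y=1$ for the second group. In the limit,
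$$
\alpha\lambda+\beta\,\frac{1-\lambda}{1-3\lambda/4}\le1 .
$$
By continuity this holds for all $\lambda\in[0,1]$. In terms of $Z=1-3\lambda/4\in[1/4,1]$, the left side equals
$$
\frac43\Big(\alpha+\beta-\alpha Z-\frac{\beta}{4Z}\Big). \tag{3}
$$
The choice $Z=\frac12\sqrt{\beta/\alpha}\in[1/4,1/2]$ gives $\alpha+\beta-\sqrt{\alpha\beta}\le3/4$. ∎

## B The hedged allocation fits in the budget

We show that the two-valued instances above are the worst case. For $u\in[0,1]$, let
$$
f(u)=(1+u)^{-2},\qquad b(u)=\tfrac43\big(1-f(u)\big)\in[0,1].
$$

**Lemma 3.** *For $u,y\in[0,1]$ and $Z\in[1/4,1]$,*
$$
1-\tfrac34\,b(u)b(y)\ \le\ f(uy)\ \le\ \big(1-b(y)+b(y)Z\big)\Big(b(u)+\frac{1-b(u)}Z\Big).
$$

*Proof.* **Left inequality.** The map $\xi\mapsto(1-y+y\,\xi^{-1/2})^{-2}$ is a weighted power mean of $1$ and $\xi$, of order $-1/2$, so it is concave. Its values at $1$, $1/4$ and $f(u)$ are $1$, $f(y)$ and $f(uy)$. Since $f(u)=(1-b(u))+b(u)/4$, we get
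$$
f(uy)\ge1-b(u)+b(u)f(y)=1-\tfrac34b(u)b(y).
$$

**Right inequality.** Put $P=b(u)b(y)$ and $Q=(1-b(u))(1-b(y))$. After expansion, the claim reads
$$
(1-Z)(P-Q/Z)=P+Q-PZ-Q/Z\le\tfrac34\,b(uy). \tag{4}
$$
If $Q\ge P$, the left side is non-positive and (4) holds.

If $Q\le P/16$, the left side is non-increasing in $Z\ge1/4$, so it suffices to treat $Z=1/4$. There the claim is $f(uy)\le4f(u)f(y)$, which follows from $(1+u)(1+y)\le2(1+uy)$.

If $P/16<Q<P$, the left side of (4) is at most
$$
(\sqrt P-\sqrt Q)^2=(P-Q)\,\frac{\sqrt P-\sqrt Q}{\sqrt P+\sqrt Q}\le\tfrac35(P-Q)=\tfrac35\big(b(u)+b(y)-1\big).
$$
It remains to prove that $\frac45(b(u)+b(y)-1)\le b(uy)$. Substitute
$$
s=\frac{1-u}{1+u},\qquad t=\frac{1-y}{1+y},\qquad m=\frac{1-uy}{1+uy}=\frac{s+t}{1+st},
$$
which all lie in $[0,1]$. Then $b(u)=1-s(2+s)/3$, and likewise for $b(y)$ and $b(uy)$. With $\Sigma=2(s+t)+s^2+t^2$, the inequality becomes
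$$
5m(2+m)\le3+4\Sigma .
$$

- If $m\le2/3$, then $s+t\ge m$ gives $\Sigma\ge2m+m^2/2$. The right side therefore exceeds the left by at least $3-2m-3m^2>0$.
- If $m\ge2/3$, then $s+t=m(1+st)$ gives $\Sigma\ge m(2+m)+2st(m+m^2-1)\ge m(2+m)$. We conclude using $m(2+m)\le3$. ∎

**Proof of Lemma 1.** The quantity $W(v,0)$ is invariant under scaling of $v$, so assume $v_{\min}=1$. Put $u_k=1/v_k$ and $\pi_k=v_k^{-2}/H_0(v)$. For $y\in[0,1]$, let
$$
Z_y=\frac{H_y(v)}{H_0(v)}=\sum_k\pi_kf(u_ky).
$$
Let $Z=Z_1\in[1/4,1]$ and $\lambda=\sum_k\pi_kb(u_k)=\frac43(1-Z)$.

Averaging the left inequality of Lemma 3 gives $Z_y\ge1-b(y)+b(y)Z$. The right inequality then gives
$$
\frac{f(u_ky)}{Z_y}\le b(u_k)+\frac{1-b(u_k)}Z .
$$
Since $\beta\le\alpha$,
$$
\frac{w_{v,0}(v_k)}{\pi_k}=\max\Big\{\alpha,\ \beta\max_{0\le y\le1}\frac{f(u_ky)}{Z_y}\Big\}\le\alpha\,b(u_k)+\max\Big\{\alpha,\frac\beta Z\Big\}\big(1-b(u_k)\big).
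$$
Multiplying by $\pi_k$ and summing yields
$$
W(v,0)\le\max\{\alpha,\ \alpha\lambda+\beta(1-\lambda)/Z\}.
$$
The second entry equals (3), which is at most $\frac43(\alpha+\beta-\sqrt{\alpha\beta})\le1$. ∎

## C Loss upper bound for a fixed index

Let $S_{k,n}$ be the sum of $\mathrm{sign}(\mu_k-\theta)\,(X-\theta)/\sqrt{2\sigma^2}$ over the first $n$ samples $X$ of arm $k$. The empirical gap after $n$ pulls is $|S_{k,n}|/n$, and a wrong sign implies $S_{k,n}\le0$. The centered sum $D_{k,n}=S_{k,n}-n\Delta_k$ satisfies $\mathbb P(D_{k,n}^2/n\ge u)\le2e^{-u}$.

### C.1 With large probability, the total noise is small

With the convention $0/0=0$, define
$$
V_k=\max_{0\le m<n\le T}\left[\frac{D_{k,m}^2}m+\frac{(D_{k,n}-D_{k,m})^2}{n-m}\right].
$$
Set $\rho=\sqrt{6\log T}$, $\zeta_k=(\sqrt{V_k}-\rho)_+$ and $\zeta=(\sum_k\zeta_k^2)^{1/2}$. Taking $m=0$ shows that
$$
|D_{k,n}|/\sqrt n\le\sqrt{V_k}\le\zeta_k+\rho\qquad\text{for all }n\le T .
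$$

**Lemma 4.** *If $T\ge K$, then $\mathbb P(\zeta^2\ge u)\le e^{1-u}$ for all $u\ge0$.*

*Proof.* For fixed $m$ and $n$, the two terms in the bracket are independent. Each is stochastically dominated by $\log2$ plus a standard exponential variable. A union bound therefore gives $\mathbb P(V_k\ge u)\le4T^2(1+u)e^{-u}$. Hence
$$
\mathbb E e^{\zeta_k^2}-1\le4T^2e^{-\rho^2}\int_0^\infty2u\big(1+(u+\rho)^2\big)e^{-2\rho u}\,du=\frac4{T^4}\Big(\frac12+\frac3{2\rho^2}+\frac3{4\rho^4}\Big).
$$
Since $T\ge2$, we have $\rho^2\ge4$, and the right side is at most $1/T$. By independence, $\mathbb Ee^{\zeta^2}\le(1+1/T)^K\le e$. Apply Markov's inequality. ∎

### C.2 An error requires large noise

**Proof of Theorem 2.** Let $C=\min_kI_{k,t_{\max}}$, and set
$$
n_k=N_{k,T}-1,\qquad\omega_k=\frac{n_k}T,\qquad d_k=\frac{|D_{k,n_k}|}{\sqrt{n_k}},\qquad\ell_k=\sqrt{n_k}\,\psi(\Delta_k).
$$
Note that $\sum_k\omega_k=1-K/T$ and $d_k\le\zeta_k+\rho$.

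If $n_k\ge1$, arm $k$ had the smallest index just before its last pull, so that index was at most $C$. Since $\psi$ is 1-Lipschitz,
$$
\ell_k\le\sqrt{C(1-\omega_k)}+d_k . \tag{5}
$$
This also holds if $n_k=0$.

Suppose that the answer on arm $i$ is wrong. Write $S_j=S_{i,j}$, $n=n_i$ and $m=N_{i,t_{\max}}\le n+1$. Then $S_m\le0$. As $I_{i,t_{\max}}\ge C$ and $\psi(x)\le x$,
$$
S_m^2/m\ \ge\ m\,\psi(|S_m|/m)^2\ \ge\ C(1-m/T). \tag{6}
$$
If $m<n$, expanding the squares in the definition of $V_i$ gives
$$
V_i\ge\frac{S_m^2}m+\frac{(S_n-S_m)^2}{n-m}-2\Delta_iS_n+n\Delta_i^2 . \tag{7}
$$

**The bound with $H_\psi$.** We claim that
$$
\sum_k\omega_k\ell_k\le\Big(V_i+\sum_{k\ne i}\zeta_k^2\Big)^{1/2}+\rho\le\zeta+2\rho . \tag{8}
$$
The second inequality is the triangle inequality. For the first, we distinguish two cases.

*Case 1: $m<n$ and $S_n>0$.* Here $(S_n-S_m)^2\ge S_n^2+S_m^2$. By (7) and (6),
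$$
V_i\ge\frac{S_m^2}{m(1-m/n)}+\frac{(S_n-n\Delta_i)^2}n\ge C+d_i^2 .
$$
By (5),
$$
\sum_k\omega_k\ell_k\le\sqrt C\sum_k\omega_k\sqrt{1-\omega_k}+\omega_id_i+\sum_{k\ne i}\omega_k\zeta_k+\rho .
$$
The Cauchy–Schwarz inequality now gives (8), because
$$
\Big(\sum_k\omega_k\sqrt{1-\omega_k}\Big)^2+\sum_k\omega_k^2\le\sum_k\omega_k(1-\omega_k)+\sum_k\omega_k^2\le1 .
$$

*Case 2: $m\ge n$, or $m<n$ and $S_n\le0$.* Here $V_i\ge S_m^2/m+n\Delta_i^2$. This follows from $V_i\ge D_{i,m}^2/m$ if $m\ge n$, and from (7) otherwise.

Let $q=\sum_{k\ne i}\omega_k=1-(n+K)/T$, so that $q\le1-m/T$. By (6), $V_i\ge Cq+\ell_i^2$. Applying (5) to the arms $k\ne i$ gives
$$
\sum_k\omega_k\ell_k\le\omega_i\ell_i+\sqrt{Cq}\,\Big(\sum_{k\ne i}\omega_k(1-\omega_k)\Big)^{1/2}+\sum_{k\ne i}\omega_k\zeta_k+\rho .
$$
The squares of the coefficients of $\ell_i$, $\sqrt{Cq}$ and the $\zeta_k$ sum to $\omega_i^2+q\le1$. So the Cauchy–Schwarz inequality again gives (8).

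By Hölder's inequality, $(\sum_k\omega_k)^3\le H_\psi\,\big(\sum_k\omega_k^{3/2}\psi(\Delta_k)\big)^2$. Therefore
$$
\Big(\sum_k\omega_k\ell_k\Big)^2\ge\frac{T(1-K/T)^3}{H_\psi}\ge\frac{T-3K}{H_\psi}.
$$
Together with (8), this shows that
$$
\zeta+2\rho\ge\sqrt{(T-3K)/H_\psi}. \tag{9}
$$

**The bound with $g$.** Since $S_m\le0$, we have $V_i\ge m(|S_m|/m+\Delta_1)^2$. Using (6) and the hypothesis on $g$,
$$
(\zeta+\rho)^2\ge V_i\ge\max\big\{m\,\psi(\Delta_1)^2,\ gC(1-m/T)\big\}. \tag{10}
$$
By (5), $\sqrt{n_k}\le(\sqrt C+\rho+\zeta_k)/\psi(\Delta_k)$. Taking Euclidean norms over $k$,
$$
\sqrt{T-K}\le(\sqrt C+\rho)\sqrt{H_\psi}+\zeta/\psi(\Delta_1).
$$
Multiply by $\sqrt{1-m/T}$, which lies between $1-\sqrt{m/T}$ and $1$. This gives
$$
\sqrt{T-K}-\sqrt m\le\big(\sqrt{C(1-m/T)}+\rho\big)\sqrt{H_\psi}+\zeta/\psi(\Delta_1).
$$
Inserting both bounds of (10) and using $\sqrt g\le4$, we obtain
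$$
\sqrt{T-K}\le(\zeta+5\rho)\Big(\sqrt{H_\psi/g}+\frac2{\psi(\Delta_1)}\Big). \tag{11}
$$

By (9) and (11), any error implies $\zeta\ge\sqrt{(T-3K)/\mathcal H}-5\rho$. Lemma 4 concludes the proof. ∎

## D Analysis of HAT

Throughout, $T\ge R(K+H\log T)$. In D.1 and D.2 we assume $K\ge p$.

### D.1 With large probability, almost all gaps are well estimated

Call arm $k$ *accurate* if $e^{-\eta}\le x_k/\Delta_k\le e^\eta$.

**Lemma 5.** *With probability at least $1-e^{1-4T/H}$, at most $5r$ arms are inaccurate.*

*Proof.* The cap on the number of pulls is at least $T_0/(4r)$, so at most $4r<K$ arms reach it. Define $\zeta_k$ and $\zeta$ from the pilot samples, with horizon $T$. By Lemma 4, it suffices to work on the event $\zeta^2\le4T/H$.

Put $s=\sqrt{\eta T/H}$. The condition on $T$ gives $\rho\le\eta s/16$. Let $C_0$ be the largest value of the smallest index during the pilot, and let $n_k=N_{k,T_0}-1$. As in (5),
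$$
\sqrt{n_k}\,\Delta_k\le\sqrt{C_0}+\rho+\zeta_k .
$$
Arms $1,\dots,r$ receive at most $T_0/2$ pulls in total, so $\sum_{k>r}n_k\ge T_0/2-K\ge\eta T/4$. Moreover, $\Delta_k^{-2}\le H/r$ for $k>r$. Taking Euclidean norms over $k>r$ gives
$$
\tfrac12\sqrt{\eta T}\le(\sqrt{C_0}+\rho)\sqrt H+2\sqrt{T/r}.
$$
Since $2\sqrt{T/(rH)}\le s/8$, we get $\sqrt{C_0}\ge s/4$.

At most $1024/\eta^3\le r$ arms have $\zeta_k>\eta s/16$. Consider any other arm that has not reached the cap, and let $N$ be its number of pulls when $x_k$ is recorded. Then $Nx_k^2\ge C_0$, so
$$
|x_k-\Delta_k|\le\frac{\zeta_k+\rho}{\sqrt N}\le\frac{\eta s}8\cdot\frac{x_k}{\sqrt{C_0}}\le\frac{\eta x_k}2 .
$$
This arm is accurate. ∎

From now on we work on the event of Lemma 5. Since $p>5r$, some accurate arm has $x_k\le z$. Thus
$$
v_{\min}=z\ge e^{-\eta}\Delta_1>0 . \tag{12}
$$

Call a positive function $h$ on $(0,\infty)$ *tame* if $h(x)$ is non-increasing and $x^2h(x)$ is non-decreasing. Multiplying the argument of a tame function by a factor in $[e^{-\eta},e^\eta]$ changes its value by a factor in $[e^{-2\eta},e^{2\eta}]$. The functions $x\mapsto(x+y)^{-2}$ are tame, and so are the functions (2). On an $R$-diffuse instance, every tame $h$ satisfies
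$$
\sum_kh(\Delta_k)\ge h(\Delta_1)\,\Delta_1^2H\ge R\,h(\Delta_1). \tag{13}
$$

**Lemma 6.** *Let $h$ be tame and $\Delta'_k=\max\{\Delta_k,z\}$. Then*
$$
e^{-4\eta}\le\frac{\sum_kh(\Delta_k')}{\sum_kh(v_k)}\le e^{4\eta}. \tag{14}
$$
*If the instance is $R$-diffuse, then also*
$$
e^{-4\eta}\le\frac{\sum_kh(\Delta_k)}{\sum_kh(v_k)}\le e^{8\eta}. \tag{15}
$$

*Proof.* At least $p$ of the $v_k$ equal $z$. The inaccurate arms therefore contribute at most $5r\,h(z)\le\eta\sum_kh(v_k)$ to each of the sums in (14). For an accurate arm, $h(\Delta_k')/h(v_k)\in[e^{-2\eta},e^{2\eta}]$. The ratio thus lies between $(1-\eta)e^{-2\eta}$ and $e^{2\eta}+\eta$, which proves (14).

An accurate arm with $\Delta_k<e^{-\eta}z$ has $x_k<z$. So at most $p+5r\le\eta R$ arms have $\Delta_k<e^{-\eta}z$. By (13), they carry at most a fraction $\eta$ of $\sum_kh(\Delta_k)$. All other arms satisfy $h(\Delta_k)\le e^{2\eta}h(\Delta_k')$. Hence
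$$
1\le\frac{\sum_kh(\Delta_k)}{\sum_kh(\Delta_k')}\le\frac{e^{2\eta}}{1-\eta}\le e^{4\eta},
$$
and (15) follows. ∎

### D.2 The learned index has the required exponent

Write $\hat H_y=H_y(v)$, $\hat w=w_{v,\hat\Gamma}$ and $\gamma_0=\alpha/\hat H_0$. By Lemma 1, $\hat\Gamma$ is well defined, and
$$
\sum_k\hat w(v_k)\le e^{20\eta},\qquad\text{so that}\qquad\hat\Gamma\le e^{20\eta}/\hat H_z . \tag{16}
$$
The function $\psi=\sqrt{\gamma_0/\hat w}$ is a minimum of non-negative increasing affine functions, one of which is $x\mapsto x$. It is therefore concave and non-decreasing, with $0<\psi(x)\le x$ for $x>0$. Hence it satisfies Assumption 1.

We show that, in each case of Theorem 3, Theorem 2 applies with
$$
\mathcal H\le e^{36\eta}/\Gamma . \tag{17}
$$

**Case (a).** By (16), $\hat w$ is a maximum of functions $\gamma/(x+y)^2$ with $0\le y\le z$ and
$$
\gamma\le e^{20\eta}/\hat H_y\le e^{20\eta}(1+y/z)^2/\hat H_0 .
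$$
For $x\le z$, the derivative of such a function is at most $2e^{20\eta}/(\hat H_0x^3)$ in absolute value. Consequently,
$$
\hat w(x)\le\hat w(z)+e^{20\eta}(x^{-2}-z^{-2})/\hat H_0\qquad\text{for }x\le z .
$$
Let $H'=\sum_k(\Delta_k')^{-2}$. By (14) and (16),
$$
\sum_k\hat w(\Delta_k')\le e^{24\eta}\le e^{28\eta}H'/\hat H_0 .
$$
It follows that
$$
\sum_k\hat w(\Delta_k)\le e^{28\eta}\frac{H'}{\hat H_0}+e^{20\eta}\frac{H-H'}{\hat H_0}\le e^{28\eta}\frac H{\hat H_0}.
$$
Thus $H_\psi\le e^{28\eta}H/\alpha$, which gives (17) with $g=1$.

**A pointwise bound for cases (b) and (c).** We claim that in both cases
$$
(x+\Delta_1)^2\,\hat w(x)\ge e^{-6\eta}\,\Gamma\qquad\text{for all }x>0. \tag{18}
$$

In case (b), take $y=\min\{\Delta_1,z\}$ in the second term of (2). The left side of (18) is then at least $\beta/\hat H_y$. By (15) and (12), $\hat H_y\le e^{4\eta}H_y\le e^{6\eta}H^\star$, which proves (18).

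In case (c), at least $R-5r\ge p$ of the first $R$ arms are accurate, and each of them has $x_k\le e^{2\eta}\Delta_1$. With (12), this gives $|\log(z/\Delta_1)|\le2\eta$. For $y\in[0,z]$, let $y'=y\Delta_1/z\in[0,\Delta_1]$. Then, using (15),
$$
(x+y)^{-2}\le e^{4\eta}(x+y')^{-2},\qquad 1/\hat H_y\le e^{8\eta}/H_y\le e^{12\eta}/H_{y'} .
$$
Hence $w_{v,\Gamma}\le e^{16\eta}w_{\Delta,\Gamma}$ pointwise. Applying (15) to $w_{\Delta,\Gamma}$ gives
$$
W(v,\Gamma)\le e^{20\eta}\,W(\Delta,\Gamma)\le e^{20\eta}.
$$
So $\hat\Gamma\ge\Gamma$. The third term of (2) now shows that the left side of (18) is at least $e^{-4\eta}\Gamma$.

**Cases (b) and (c).** Let $g=e^{-6\eta}\Gamma/\gamma_0$. By (18), $\sqrt g\,\psi(x)\le x+\Delta_1$. Also $g\le16$, because $\Gamma\le4/H$, $\alpha\ge1/4$ and $\hat H_0\le e^{4\eta}H$. By (15) and (16),
$$
\frac{H_\psi}g=\frac{e^{6\eta}}\Gamma\sum_k\hat w(\Delta_k)\le\frac{e^{34\eta}}\Gamma .
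$$
The function $\psi^{-2}$ is tame, so (13) gives $\psi(\Delta_1)^{-2}\le H_\psi/R\le16H_\psi/(gR)$. Therefore
$$
\mathcal H\le\Big(1+\frac8{\sqrt R}\Big)^2\frac{H_\psi}g\le\frac{e^{36\eta}}\Gamma ,
$$
which is (17).

### D.3 Proof of Theorem 3

If $K<p$, the instance is not $R$-diffuse, because $\Delta_1^2H\le K$. Only case (a) arises, and $\psi(x)=x$ satisfies (17) with $g=1$. If $K\ge p$, then (17) holds outside an event of probability at most $e^{1-4T/H}\le e^{1-\Gamma T}$.

The main phase uses fresh samples, and its budget $T'$ satisfies $T'-3K\ge(1-2\eta)T$. In all cases $\Gamma\ge1/(4H)$, so $\Gamma T\ge(R/4)\log T$. This implies
$$
5\sqrt{6\log T'}\le\eta\sqrt{\Gamma T}\qquad\text{and}\qquad\log(2e)\le\eta\,\Gamma T .
$$
Applying Theorem 2 conditionally on the pilot gives
$$
P_T\le e^{1-\Gamma T}+\exp\Big(1-\big(\sqrt{1-38\eta}-\eta\big)^2\,\Gamma T\Big)\le2e\cdot e^{-(1-40\eta)\Gamma T}\le e^{-(1-\varepsilon)\Gamma T}.
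$$
This proves Theorem 3. ∎

**Remark (part (c) matches Theorem 1).** For every $\Delta$, HAT satisfies
$$
\liminf_n\,n\,\mathcal E^{\rm loc}(\Delta^{(n)})\ge(1-\varepsilon)\,\Gamma_{\alpha,\beta}(\Delta).
$$
To see this, let $\tilde\Delta$ be the gap vector of any instance entering $\mathcal E^{\rm loc}(\Delta^{(n)})$. For large $n$, it takes the same values as $\Delta$, and part (c) applies to it. Moreover, for every fixed $\Gamma$,
$$
n\,w_{\tilde\Delta,\Gamma/n}\to w_{\Delta,\Gamma}\ \text{ pointwise},\qquad W(\tilde\Delta,\Gamma/n)\to W(\Delta,\Gamma).
$$
There are two cases.

- If $W(\Delta,0)<1$, convexity in $\Gamma$ gives $W(\Delta,\Gamma)<1$ for every $0\le\Gamma<\Gamma_{\alpha,\beta}(\Delta)$.
- If $W(\Delta,0)=1$, then $\Gamma_{\alpha,\beta}(\Delta)=\min_k(\Delta_k+\Delta_1)^2w_{\Delta,0}(\Delta_k)$. By Lemma 1, the same expression is a lower bound on $\Gamma_{\alpha,\beta}$ for every gap vector, and in particular for $\tilde\Delta$.

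In both cases $\liminf_n n\,\Gamma_{\alpha,\beta}(\tilde\Delta)\ge\Gamma_{\alpha,\beta}(\Delta)$, which proves the claim.
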